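# How Fast Must Pulse-Coupled Robots Turn to Synchronize from Arbitrary Headings?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse-coupled robots with a bounded turning rate are known to synchronize their headings if they start within a half circle. We ask how fast the robots must turn for this assumption to be dropped. We consider $N$ identical robots with all-to-all coupling, no delay and no refractory period, where a robot stops turning when it fires. Let $\rho$ be the ratio of the turning rate to the oscillator frequency. For every monotone delay-advance phase response function, we find the exact number of robots that it synchronizes from all initial headings. Some such function works for $N$ robots if and only if $\rho\ge (N-2)/(N-1)$. We then show that a response which only delays synchronizes any number of robots in finite time from almost all initial headings, however small $\rho$ is. For fixed $\rho<1$ and independent uniform initial headings, it takes $\ln N/\big((1-\rho)|\ln(1-\rho)|\big)$ periods, up to an error that is bounded in probability.

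*Index terms:* heading control, rate constraint, pulse-coupled oscillators, global synchronization, synchronization time

## I. Introduction

A team of mobile robots often has to agree on a direction before it can move as a group. Pulse-coupled oscillators (PCOs) allow this with anonymous signals that carry no data. In the usual PCO model a pulse makes a phase jump, which a physical heading cannot do.

Anglea and Wang [1], [2] therefore replaced each jump by a turn at a fixed rate, abandoned when the next pulse arrives. They interpreted an interrupted turn as a jump with weaker coupling, and obtained synchronization when the initial headings lie within a half circle. Robots that are set down arbitrarily rarely meet this condition.

For instantaneous jumps, the condition can often be removed. Mirollo and Strogatz [3] proved almost global synchronization for all-to-all excitatory coupling. Núñez, Wang and Doyle proved global synchronization for all-to-all delay-advance coupling of strength above $1/2$ [4], and found the critical strength on cycles [5]. Canavier and Tikidji-Hamburyan [6] treated all-to-all inhibition, and Gao and Wang [7] treated chains and directed trees. These results do not cover a rate constraint. Under such a constraint, more robots produce more pulses and hence more interruptions, so that even the strongest nominal coupling can be weak in effect.

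In this paper, we determine the turning rate that an all-to-all network needs. Theorem 1 is a necessary and sufficient condition for global synchronization under any monotone delay-advance response. It shows that such a response can serve teams of every size only if the robots turn at least as fast as their oscillators run. With the parameters of the experiments in [1], an open set of initial headings never synchronizes.

We then show that arbitrarily slow robots synchronize almost surely if they always turn backward toward the sender (Theorem 2). We also find their synchronization time from uniform initial headings, to within an error bounded in probability (Theorem 3). The key fact is that one round of the deterministic dynamics, unrolled onto a line, maps a Poisson process to a sparser Poisson process.

Lazar and Pemantle [8] found a Poisson invariance of this kind for a different coarsening model, which runs in continuous time with symmetric interactions. O'Keeffe, Krapivsky and Strogatz [9] studied PCO synchronization as an aggregation process, in a model whose states are redrawn at random after every pulse. In our model only the initial headings are random.

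Section II describes the model. Sections III and IV treat delay-advance and delay-only responses, respectively. Section V applies the results to the platform of [1], and Section VI concludes.

## II. Pulse-Based Heading Model

We use the model of [1], with oscillator frequency $\omega_0$ and turning rate $\omega_{\max}>0$. Angles are measured in full turns and time in periods $2\pi/\omega_0$. We write
$$\rho=\omega_{\max}/\omega_0,\qquad p=1-\rho .$$
Each of $N\ge2$ robots has a heading $\theta_i$ and a phase $\phi_i=(\theta_i+t)\bmod 1$. The robots start at rest. A robot whose phase reaches $1$ fires a pulse and resets its phase to $0$.

At every pulse, each robot drops any unfinished turn and begins to turn through the angle $F(\phi_i)$ at rate $\rho$. Here $F$ is the phase response function (PRF), and $F(0)=0$. There is no propagation delay or refractory period.

**Remark 1.** In particular, a robot stops turning when it fires. This rule is imposed for desynchronization in [1, Remark 5], and all our results assume it.

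A robot with phase $x$ at a pulse has phase
$$g(x,t)=x+t+\max\{-\rho t,\ \min\{F(x),\rho t\}\}\tag{1}$$
a time $t$ later, up to the next pulse. Consecutive pulses are at most one period apart, because $g(0,t)=t$. Pulses cannot accumulate, because phase speeds are bounded.

The network *synchronizes* if the length of the shortest arc containing all headings tends to zero. It synchronizes *globally* if this holds for all initial headings.

## III. Delay-Advance Synchronization under Heading Rate Constraint

### A. Phase Response Function

**Definition 1.** A PRF is *monotone delay-advance* if:

- it is continuous on $[0,\frac12]$ and on $(\frac12,1)$;
- $F<0$ on $(0,\frac12]$, while $0<F(x)\le 1-x$ on $(\frac12,1)$ and $F(\frac12+)>0$;
- $x+F(x)$ is nondecreasing.

This is essentially the class of [7], restricted to updates that preserve order. It contains the PRF of [1], namely $F=\alpha Q$ with $\alpha\in(0,1]$, where $Q(x)=-x$ for $x\le\frac12$ and $Q(x)=1-x$ otherwise.

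For such a PRF, $g(x,t)$ is nondecreasing in $x$, being the median of $x+t-\rho t$, $x+F(x)+t$ and $x+t+\rho t$. If the largest phase at a pulse is $x>\frac12$, the next pulse follows after the time
$$h(x)=\max\Big\{1-x-F(x),\ \frac{1-x}{1+\rho}\Big\}.$$
This function is continuous and nonincreasing. Put $T^*=h(\frac12+)<\frac12$ and define
$$s_0=0,\qquad s_{k+1}=g(s_k,T^*),\qquad N^*=\min\{k: s_k>\tfrac12\}.\tag{2}$$
The recursion stops at $N^*$, and $N^*=\infty$ if it never stops. Since $s_1=T^*$, we have $N^*\ge2$.

### B. Exact Condition for Global Synchronization

**Lemma 1.** If $k<N^*$, $0\le x\le s_k$ and $0\le t\le T^*$, then $g(x,t)\le s_{k+1}$.

*Proof.* The sequence $s_k$ is nondecreasing, since $s_1>s_0$ and $g$ is monotone in $x$. As $F(s_k)\le0$, the function $g(s_k,\cdot)$ is convex. Hence $g(x,t)\le g(s_k,t)\le\max\{s_k,s_{k+1}\}=s_{k+1}$. ∎

**Theorem 1.** An all-to-all network of $N$ robots with a monotone delay-advance PRF synchronizes globally if and only if $N\le N^*$.

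*Proof. Sufficiency.* As in [4], we first bring the phases into a half circle. Suppose that some phase exceeds $\frac12$ at each of $N$ consecutive pulses. These pulses are then at most $T^*$ apart. By Lemma 1, a robot that fires at one of them has phase at most $s_k\le\frac12$ after $k$ more of them. So $N$ different robots fire at these pulses, and all have phase at most $\frac12$ at the last one. This is a contradiction.

Thus at some pulse the largest phase $d$ is at most $\frac12$. The next pulse comes after a time $t\ge\frac12$. By (1), the phases then lie in $[1-d',1]$, where
$$d'\le d-\min\{|F(d)|,\rho/2\}<\tfrac12 .\tag{3}$$
From then on, robots that have yet to fire have phase speed at least $1$, and those that have fired have phase speed at most $1$. Within time $d'$ every robot has fired once, and at that pulse the largest phase is at most $d'$.

We can therefore repeat the argument. By (3) and the continuity of $F$, the successive values of $d$ tend to zero. During each repetition the containing arc has length at most $2d$, so the network synchronizes.

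*Necessity.* Let $m=N^*<N$. For $T\in[0,T^*]$ put $x_0=0$ and $x_{k+1}=g(x_k,T)$. Lemma 1 gives $x_k\le\frac12$ for $k<m$. Hence $x_m(T)$ is continuous and less than $1$, with $x_m(0)=0$ and $x_m(T^*)>\frac12$.

Let $T_0$ be the largest solution of $x_m(T)=\frac12$. On $(T_0,T^*]$ the function $h(x_m(T))-T$ is continuous. It tends to $T^*-T_0>0$ at the left end and is nonpositive at the right end, so it has a zero $T>0$.

For this $T$, suppose that the set of phases at a pulse is $\{x_0,\dots,x_m\}$. The next pulse comes after time $T$, when $x_m$ resets to $x_0$ and every other $x_k$ has become $x_{k+1}$. The same set therefore recurs at every pulse, and the network does not synchronize. To obtain this solution, distribute the $N\ge m+1$ robots over all the initial phases $(x_k-T/2)\bmod 1$. ∎

**Corollary 1.**

(a) If $\rho<1$, every monotone delay-advance PRF has $N^*\le\lfloor 1/p\rfloor+1$. Equality holds for $F=\alpha Q$ with $\alpha\ge\rho$.

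(b) If $\rho\ge1$ and $F=\alpha Q$, then $N^*=\infty$ if and only if $\alpha\ge\frac12$.

Consequently, some monotone delay-advance PRF synchronizes $N$ all-to-all robots globally if and only if
$$\frac{\omega_{\max}}{\omega_0}\ \ge\ \frac{N-2}{N-1}.\tag{4}$$

*Proof.* (a) We have $T^*\ge 1/(2+2\rho)$, $s_1=T^*$ and $s_{k+1}\ge s_k+pT^*$. Thus
$$s_k\ge\frac{1+(k-1)p}{2(1+\rho)}\qquad(k\ge1),$$
and the right side exceeds $\frac12$ exactly when $kp>1$. If $F=\alpha Q$ with $\alpha\ge\rho$, then $1-\alpha\le1/(1+\rho)$ and $\alpha s_k\ge\rho T^*$ for $k\ge1$. All these bounds are then equalities.

(b) By induction, $\alpha s_k=T^*(1-(1-\alpha)^k)\le\rho T^*$. So $N^*=\infty$ exactly when $2T^*=\max\{1-\alpha,1/(1+\rho)\}\le\alpha$, that is, when $\alpha\ge\frac12$.

Finally, for $\rho<1$ the inequality $N\le\lfloor1/p\rfloor+1$ is equivalent to (4). ∎

### C. Failure on an Open Set

**Proposition 1.** Let $F=\alpha Q$ with $\rho<\alpha\le1$, and suppose that (4) fails. Then a nonempty open set of initial headings does not synchronize.

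*Proof.* Here $m=\lfloor1/p\rfloor+1$, and the solution constructed in Theorem 1 has
$$T=\frac1{1+2\rho+mp},\qquad x_k=T\big(1+(k-1)p\big)\quad(1\le k\le m).$$
Since $mp>1$, we have $T<T^*$ and $x_{m-1}<\frac12<x_m$. No backward turn is completed, because $\alpha x_k>\rho T$ for $k\ge1$. Forward turning continues until firing, because $1-\alpha<1/(1+\rho)$. These strict inequalities persist as long as the firing times stay close to the periodic ones.

Perturb the initial headings by at most $\varepsilon$. Each of the $m+1$ groups now fires in a short burst. Let $u_n\le t_n$ be the first and last firing times of burst $n$, and put $e_n=t_n-u_n$.

At time $t_n$ the phases of that group lie in $[0,e_n]$. Their spread does not grow, since $g(\cdot,t)$ is $1$-Lipschitz on each half circle. They next cross the threshold at speed $1+\rho$. Hence
$$e_{n+m+1}\le e_n/(1+\rho).\tag{5}$$

The last robot of burst $n$ has phase speed $1$ until $u_{n+1}$, speed $p$ until $u_{n+m}$, and speed $1+\rho$ until $t_{n+m+1}$. Therefore
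$$(1+\rho)t_{n+m+1}-2\rho\,t_{n+m}+\rho\,t_{n+1}-t_n=1-2\rho\,e_{n+m}+\rho\,e_{n+1}.\tag{6}$$
The characteristic equation is $\zeta^m\big((1+\rho)\zeta-2\rho\big)=1-\rho\zeta$, and $\zeta=1$ is a simple root. There is no other root with $|\zeta|\ge1$, because for such $\zeta$
$$|(1+\rho)\zeta-2\rho|^2-|1-\rho\zeta|^2=(1+2\rho)\big(|\zeta-\rho|^2-p^2\big)>0 .$$

The homogeneous solutions of (6) are thus bounded. The first $m+1$ bursts are displaced by $O(\varepsilon)$, and (5) gives $\sum e_n=O(\varepsilon)$. So, as long as (5) and (6) apply, all firing times are within $O(\varepsilon)$ of the periodic ones, uniformly in $n$. For small $\varepsilon$, induction shows that they apply forever. ∎

## IV. Delay-Only Synchronization under Heading Rate Constraint

### A. Phase Response Function

To go below the rate (4), we take
$$F(x)=-x,\qquad 0\le x<1.\tag{7}$$
Each robot turns backward until it has the sender's heading, even if that is the long way round. Now $g(x,t)=\max\{t,x+pt\}$. Robots with equal headings stay together and form a *cluster*. Let $\tau$ be the first time at which there is only one cluster.

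Let $\rho<1$. At a pulse with $q\ge2$ clusters at phases $0=x_0<\dots<x_{q-1}$, the *state* is the list of gaps
$$d=(1-x_{q-1},\ x_{q-1}-x_{q-2},\ \dots,\ x_1),$$
a point of an open simplex. If $d_1\ge p$, all robots fire together at the next pulse. Otherwise the next pulse comes after the time $T=d_1/p$, and the new state is obtained in three steps:

1. Delete $d_1$.
2. Remove a total length $\rho T$ from the end of the list, deleting any exhausted gaps.
3. Append $T$.

### B. Almost Global Synchronization

As in [3], we separate the merging of clusters from the dynamics between mergers.

**Theorem 2.** Consider $N$ all-to-all robots with the PRF (7). If $\rho\ge1$, then $\tau\le2$ for all initial headings. If $\rho<1$, then $\tau<\infty$ for almost all initial headings. In the latter case, for each $q$, the time to synchronization is locally bounded on an open set of states of full measure.

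*Proof.* If $\rho\ge1$, then $p\le0$, so all robots fire together one period after the first pulse.

Let $\rho<1$, and consider a solution with $\tau=\infty$. The number of clusters is eventually a constant $q\ge2$. Let $T_n$ be the time from pulse $n$ to pulse $n+1$. The appended gap $T_n$ is shortened once, by $\rho T_{n+1}$, and then moves unchanged to the front of the list. Thus, for large $n$,
$$p\,T_{n+q}+\rho\,T_{n+1}=T_n .$$
The equation $p\zeta^q+\rho\zeta=1$ has the simple root $1$ and no other root in the closed unit disc. Since $T_n$ is bounded, it is eventually constant. The solution therefore reaches, in finitely many steps, the unique $q$-cluster state of the form $(pT,\dots,pT,T)$.

Off finitely many hyperplanes, the update either synchronizes the network or has one of the affine forms
$$d\mapsto(d_2,\dots,d_{j-1},\ *,\ d_1/p),\qquad 2\le j\le q,$$
where $*$ makes the sum equal to $1$. Since $d_1,\dots,d_{j-1}$ are free coordinates, preimages of null sets are null. Hence almost every orbit avoids both the hyperplanes and the exceptional states, and synchronizes after finitely many pulses. Nearby states follow the same affine pieces, which gives local boundedness.

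Finally, for uniform initial headings the state at the first pulse has a density. ∎

### C. Synchronization Time

**Theorem 3.** Fix $\rho\in(0,1)$. Let $N$ all-to-all robots with the PRF (7) have independent uniform initial headings. For every $\varepsilon>0$ there is a constant $B=B(\rho,\varepsilon)$ such that, for all $N\ge2$,
$$\mathbb P\left(\left|\tau-\frac{\ln N}{(1-\rho)\,|\ln(1-\rho)|}\right|>B\right)\le\varepsilon .$$

*Proof.* See Appendix A. ∎

**Remark 2.** The constant has a simple meaning. A round of firings lasts about $1/p$ periods and multiplies the number of clusters by about $p$.

**Remark 3.** In physical time, the coefficient of $\ln N$ is asymptotic to $2\pi/\omega_{\max}$ as $\rho\to0$. This is the duration of one full turn. For fixed $\omega_0$ and $\rho<1$, the coefficient is smallest at $\rho=1-1/e$, where it equals $e$ periods.

## V. Application to the Experimental Platform

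The experiments in [1] use $N=6$, $\alpha=0.5$, $\rho=0.3$ and a period of $10$ s, and start within a half circle. For the all-to-all case without refractory period, Corollary 1 gives $N^*=2$.

The periodic solution of Proposition 1 then has three groups, with phases $0^\circ$, $120^\circ$ and $204^\circ$ at every pulse. Each robot rests, turns back by $36^\circ$ and turns forward by $36^\circ$, for $10/3$ s each. Sufficiently close solutions stay near this one forever.

Both of the following remedies leave the motors unchanged. Lengthening the period to $100/3$ s makes $\rho=1$, which gives global synchronization for every $N$ by Corollary 1(b). Alternatively, the PRF (7) with the original period gives almost global synchronization, in about $40\ln N$ seconds for large $N$ and uniform initial headings. These figures follow from the model and have not been tested on hardware.

## VI. Conclusions

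For identical all-to-all robots that stop when they fire, monotone delay-advance responses can achieve global synchronization exactly when the turning rate satisfies (4). The delay-only response achieves almost global synchronization at any positive rate, and for $\rho<1$ it takes logarithmic time from uniform initial headings. Propagation delays, refractory periods, unequal robots and sparse graphs are not covered and remain to be studied.

## Appendix A: Proof of Theorem 3

Put $\beta=\rho/p$ and $\lambda_k=Np^k$. We first express one round as a map of point sets on the line, and show that this map preserves Poisson processes and acts locally. We then compare the circle with the line.

### 1) The round map

Let $U\subset\mathbb R$ be locally finite. For $x\in U$ with successor $x^+$, put $z(x)=x-\beta(x^+-x)$. We call $[z(x),x^+]$ the *sweep* of $x$. Its length is $(x^+-x)/p$. If $x$ is the largest point of $U$, put $z(x)=x$.

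The map $\Phi$ moves each $x\in U$ to $\min\{z(x'):x'\in U,\ x'\ge x\}$. This minimum exists almost surely for Poisson processes. Points move only to the left, so the dependence is *one-sided*: $\Phi U\cap(u,\infty)$ is determined by $U\cap(u,\infty)$. We also define the *cut*
$$C_bU=(U\cap(-\infty,b))\cup\{b\}.$$

Consider the network on a circle of length $L$, which amounts to rescaling phases and time by $L$. Let robot 1 fire first, at the times $\sigma_0<\sigma_1<\cdots$. Let $\Theta_i$ be the phase of robot $i$ without resets, with $\Theta_i(\sigma_0)\in(0,L]$. Give robot $i$ the *position* $pt+L-\Theta_i(t)$.

A turning robot keeps its position, while a resting robot moves left at speed $\rho$. A robot at position $y$ fires when $pt-y$ reaches a multiple of $L$. We add a copy of robot 1 at distance $L$ to its right.

Let $Y_k$ be the set of positions at time $\sigma_k$, and let $a_k=\min Y_k$ be that of robot 1. Then $\max Y_k=a_k+L$ and
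$$\sigma_k=(kL+a_k)/p.\tag{8}$$

**Lemma 2.** Let $b>a_k$, and let $x_0<\dots<x_n=b$ be the points of $C_bY_k$. Suppose that $\min_j z(x_j)=b-L<z(x_{n-1})$. Then $Y_{k+1}=\Phi C_bY_k$, and the network is not synchronized at time $\sigma_{k+1}$.

*Proof.* We use induction on $j<n-1$. The cluster at $x_j$ fires and rests for the time $(x_{j+1}-x_j)/p$. It moves to $z(x_j)$ and carries along every cluster that it meets. Nothing passes below $b-L$, so the copy of robot 1 does not pass below $b$. Hence the clusters at $x_{j+1},\dots,x_{n-1}$ are undisturbed.

The minimum is attained at some $j<n-1$. So by the time $x_{n-1}$ fires, robot 1 has reached $b-L$, and its copy has collected all points of $[b,a_k+L]$ at $b$. The cluster at $x_{n-1}$ then moves to $z(x_{n-1})$ without reaching robot 1, and robot 1 fires next. ∎

### 2) Poisson invariance

**Lemma 3.** Let $U$ and $U'$ be Poisson processes on $\mathbb R$ of rates $\lambda$ and $p\lambda$. Then $\Phi U$ has the law of $U'$. For fixed $b$, the set $\Phi C_bU$ has the law of $C_bU'$.

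*Proof.* We can compute $\Phi$ by reading the gaps from left to right and keeping the output gaps on a stack. Reading a gap $d$ removes a length $\beta d$ from the top of the stack and then adds the gap $d/p$.

Suppose that the stack consists of infinitely many independent $\mathrm{Exp}(p\lambda)$ gaps, and that $d$ is an independent $\mathrm{Exp}(\lambda)$ variable. By memorylessness, the shortened stack has the same law as before and is independent of $d$. Since $d/p$ is $\mathrm{Exp}(p\lambda)$, the new stack has this law too.

Place such a stack at the $n$th point of $U$ below $b$, and read the last $n$ gaps of $C_bU$. The result has the law of $C_bU'$, and it agrees with $\Phi C_bU$ to the right of the starting point. Letting $n\to\infty$ proves the second claim.

Almost surely $z(x)\to\infty$ as $x\to\infty$. So $\Phi C_bU$ and $\Phi U$ agree on any given bounded interval for large $b$, which proves the first claim. ∎

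### 3) Locality

A *free evolution* is a sequence $U_{k+1}=\Phi U_k$. A *cut evolution* with cuts $b_0\ge b_1\ge\cdots$ has $\max U_0=b_0$ and $U_{k+1}=\Phi C_{b_{k+1}}U_k$.

We call an evolution *Poisson* if it starts from a Poisson process of rate $N$ (cut at $b_0$ in the second case) and its cuts are deterministic. By Lemma 3, $U_k$ is then a Poisson process of rate $\lambda_k$, cut at $b_k$ in the second case.

Let $\ell_k(I)$ be the greatest length of a sweep that meets $I$ in the step from $k$ to $k+1$. An evolution is *$(v,w,r)$-calm* if
$$\sum_{k<r}\ell_k([v-w,v])\le w/2 .$$

**Lemma 4.**

(a) Consider two $(v,w,r)$-calm evolutions with the same initial points below $v$ and no cuts below $v$ up to step $r$. Up to step $r$, they agree below $v-w$ and move the points there identically. In any one such evolution, points starting at or above $v$ stay above $v-w$ up to step $r$.

(b) There is $c_0=c_0(\rho)$ with the following property. For a Poisson evolution and $\lambda_rw\ge1$, with probability at least $1-c_0/\sqrt{\lambda_rw}$, all its translates by at most $w$ are $(v,w,r)$-calm.

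*Proof.* (a) Suppose that the sets agree below $c\in[v-w,v]$ at step $k$. Let $\ell$ be the larger of the two values of $\ell_k([v-w,v])$. If $x^+\ge c$, then $z(x)\ge c-\ell$, since otherwise the sweep of $x$ would contain $c$ and be longer than $\ell$. The same bound holds for a largest point.

All other values $z(x)$ are common to both sets. So the images agree below $c-\ell$, and points below $c-\ell$ move identically. Also, points at or above $c$ stay at or above $c-\ell$. Start with $c=v$ and iterate.

(b) Let $I=[v-2w,v+w]$. In step $k$ of a free evolution, sweeps occur with intensity $\lambda_k$ and have lengths $S\sim\mathrm{Exp}(p\lambda_k)$. Cutting only shortens or deletes sweeps. Bounding the maximum by the sum gives
$$\mathbb E\,\ell_k(I)^2\le\lambda_k\,\mathbb E\big[(3w+S)S^2\big]\le\frac{12w}{p^3\lambda_k}.$$
Hence $\mathbb E\sum_{k<r}\ell_k(I)=O(\sqrt{w/\lambda_r})$, and Markov's inequality applies. ∎

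### 4) Comparison of the circle with the line

The state at the first pulse has density $Nd_N$ with respect to the uniform law on the simplex, because its last gap joins two of the $N+1$ initial spacings. This density has second moment at most $2$. By the Cauchy–Schwarz inequality, it suffices to prove the theorem for a uniform state. By Theorem 2, we may also assume that $N$ is large.

Let $\mathcal P$ be a Poisson process of rate $N$ on $\mathbb R$, with positive points $y_0<y_1<\cdots$. Put
$$Y_0=\{y_0,\dots,y_N\},\qquad L=y_N-y_0,\qquad u=y_{\lfloor N/3\rfloor}.$$
The normalized gaps of $Y_0$ are uniform. In probability, $y_0\to0$, $u\to\frac13$ and $(L-1)\ln N\to0$. It is therefore enough to prove the estimate for the synchronization time $\tau'$ of this network, started at time $\sigma_0=y_0/p$.

We use three evolutions.

- $X$ is the free evolution of $\mathcal P$.
- $\hat X$ is the free evolution of $\mathcal P$ after all gaps to the right of $u$ have been resampled. Let $\hat a_k$ be the image of $y_0$ in $\hat X_k$.
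- $G$ is the cut evolution of $C_{y_N}\mathcal P$ with the cuts $b_k=\hat a_k+L$.

Both $X$ and $\hat X$ are Poisson. Now condition on $\hat X$. The gaps of $\mathcal P$ to the right of $u$ are independent of $\hat X$, and we may replace the data to the left of $u$ by fresh data. By one-sided dependence, $X$ then coincides to the right of $u$ with a Poisson free evolution. Likewise, $G$ coincides there with the translate by $L-1$ of a Poisson cut evolution whose cuts are $1+\hat a_k$.

If $u\le v-2w$, calmness passes from these auxiliary evolutions to $X$ and $G$. Indeed, a calm evolution has no gap extending from $u$ to $v-w$, so all relevant sweeps come from common gaps. We have shown:

$(*)$ Given $\hat X$, the probability bound of Lemma 4(b) applies to $X$ and to $G$, apart from the event that $u>v-2w$ or $|L-1|>w$.

Fix $\varepsilon>0$, and choose $K\ge20$ with $c_0\sqrt{20/K}\le\varepsilon$. Let $r$ be the last index with $\lambda_r\ge K$. Then $r=\ln N/|\ln p|+O(1)$. Constants below may depend on $\rho$ and $\varepsilon$, but not on $N$.

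*Step 1: the network follows $G$ for $r$ rounds.* Take $w=0.05$. With probability at least $1-5\varepsilon-o(1)$, the following evolutions are $(v,w,r)$-calm: $\hat X$ for $v=0$, both $\hat X$ and $X$ for $v=0.3$, and both $X$ and $G$ for $v=0.9$.

Lemma 4(a) then gives $\hat a_k\ge-0.05$, and hence $b_k>0.9$, for $k\le r$. It also shows that $y_0$ has the same images in $\hat X$, $X$ and $G$. By induction, Lemma 2 with $b=b_{k+1}$ yields
$$a_k=\hat a_k,\qquad Y_k=G_k\cap[\hat a_k,\infty)\qquad(k\le r).$$
Its hypothesis holds because the minimum is $\hat a_{k+1}=b_{k+1}-L$, and because the last sweep cannot cover $[0.85,0.9]$. In particular, $\tau'>\sigma_r$.

*Step 2: one of the last cuts is deep.* We claim that there is a constant $M$ such that, with probability at least $1-\varepsilon-o(1)$, some $k\in[r-M,r)$ satisfies
$$\hat a_k-\hat a_{k+1}\ge 3K/\lambda_k.\tag{9}$$

Choose $A$ with $\beta(A-2)>3+3K/\rho$. For integers $n,H\ge1$ and $0\le j\le n+1$, put $k_j=r-(n+1-j)H$ and $v_j=1/\lambda_{k_j}$. For $1\le j\le n$, let $E_j$ be the event that $\hat X_{k_j}$ has a point in $(v_j,2v_j]$ and none in $(2v_j,Av_j]$. Its probability is $\delta=(1-e^{-1})e^{2-A}$.

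The event $E_j$ depends only on the initial points above $v_j$. Resample those above $v_{j+1}$, independently for each $j$. The modified events are independent and have probability $\delta$. For large $H$, each differs from $E_j$ with probability $O(p^{H/2})$, by Lemma 4 with the parameters $(v_{j+1},v_{j+1}/2,k_j)$.

Lemma 4 with the parameters $(0,v_1,k_0)$ also gives $\hat a_{k_0}\ge-v_1$ with probability $1-O(p^{H/2})$. Choose $n$ and then $H$ large. With probability at least $1-\varepsilon-o(1)$, some $E_j$ occurs, $\hat a_{k_0}\ge-v_1$, and $y_0<v_1$.

On this event, with $k=k_j$, the long gap gives
$$\hat a_{k+1}\le\big(2-\beta(A-2)\big)v_j<-(1+3K/\rho)\,v_j .$$
If (9) failed at every index from $k_0$ to $k$, we would instead have
$$\hat a_{k+1}\ge-v_1-3K\sum_{i\le k}\lambda_i^{-1}\ge-(1+3K/\rho)\,v_j .$$
This proves the claim with $M=(n+1)H$.

*Step 3: the deep cut erases the effect of the earlier cuts.* Let $\kappa$ be the first index in $[r-M,r)$ that satisfies (9). Put
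$$w=K/\lambda_\kappa\ge p^{M+1},\qquad v=1+\hat a_\kappa-w .$$
These quantities are determined by $\hat X$. On the event of Step 1 we have $v-2w\ge1+\hat a_{\kappa+1}\ge0.95$. When $|L-1|<w$, inequality (9) gives $b_{\kappa+1}<v-w$, and also $b_\kappa>v$.

By $(*)$, both $X$ and $G$ are $(v,w,\kappa)$-calm, except with probability $2\varepsilon+o(1)$. Lemma 4(a) then shows that $G_\kappa$ and $X_\kappa$ agree below $b_{\kappa+1}$. By Lemma 2, the configuration $Y_\kappa$ has the same successor as
$$C_{a_\kappa+L}\big(X_\kappa\cap[a_\kappa,\infty)\big),\qquad\text{where } a_\kappa\in X_\kappa\cap[-1,1].\tag{10}$$
The two configurations therefore have the same time to synchronization.

*Step 4: the remaining time is bounded.* Let $U$ be a Poisson process of rate $\mu=Kp^{-M-1}$. Almost surely, every $a\in U\cap[-1,1]$ has two properties. First, $a+1\notin U$. Second, $C_{a+1}(U\cap[a,\infty))$ is either a single cluster or a state in the open set of Theorem 2.

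There are finitely many such $a$. So there is an almost surely finite $R\ge1$, determined by $U\cap[-1,3]$, such that $C_{a+L'}(U\cap[a,\infty))$ synchronizes within time $R$ for all these $a$ and all $|L'-1|\le1/R$.

For $r-M\le k<r$, the process $X_k$ is Poisson of rate at most $\mu$. Its law on $[-1,3]$ has density at most $e^{4\mu}$ with respect to that of $U$. Hence one constant $R_0$ serves as $R$ for all $M$ of these processes, except with probability $\varepsilon$. Since $L\to1$, this covers the configuration (10).

Altogether, with probability at least $1-9\varepsilon-o(1)$,
$$\sigma_r<\tau'\le\sigma_\kappa+R_0\le\sigma_r+R_0 ,$$
and by (8), $\sigma_r=\ln N/(p|\ln p|)+O(1)$. As $\varepsilon$ was arbitrary, the theorem follows. ∎
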